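# Correlation is OK: Logarithmic Regret for Network Revenue Management beyond IID Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Network Revenue Management (NRM) over $T$ periods when demand is neither stationary nor independent. In this setting the usual prophet benchmark can exceed every online policy by order $\sqrt T$, or even order $T$, so we measure regret against the optimal online policy. We give two polynomial-time policies. The first allows a fixed number of dates at which products close and demand forecasts change arbitrarily. Its regret is $O(\log^2T)$ for fares with densities bounded away from zero, and $O(1)$ for discrete fares. The second has regret $O(\log T)$ under a second-order growth condition, when demand is driven by an arbitrary stochastic process that is available only through a simulator. Neither result assumes non-degeneracy. The main tools are an exchange inequality for multistage value functions, a smoothness bound that holds under any correlation, and a multilevel computation of bid prices.

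## 1. Introduction

In Network Revenue Management, a firm holds $m$ resources and receives $T$ queries in sequence. Query $t$ offers a reward $r_t$ for a bundle $a_t$ of resources and must be accepted or rejected on the spot. The firm maximizes expected reward without exceeding its capacities. Dynamic programming solves this problem in time exponential in $m$, so the literature seeks efficient policies whose loss, or *regret*, grows slowly in $T$.

For IID queries this effort has been very successful. Jiang, Ma and Zhang (2025), whose paper is our starting point, obtain regret $O(\log^2T)$ for continuous rewards and $O(\log T)$ under second-order growth, without non-degeneracy assumptions. Their benchmark is a prophet who sees all queries in advance.

Real demand is not IID. Discount fares close before full fares do, and forecasts are revised as bookings arrive. Either feature puts the prophet out of reach.

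**Example 1** (after Littlewood 1972). There are $T/2$ seats. Each of the first $T/2$ periods brings a query with fare $1/4$. Each later period brings a query with fare $1$ with probability $1/2$. Let $Z$ be the number of high fares. A policy that saves $y$ seats for the second half trails the prophet by
$$\tfrac14\mathbb E(y-Z)^++\tfrac34\mathbb E(Z-y)^+=\Omega(\sqrt T).$$
The best choice of $y$ is the $3/4$-quantile of $Z$. Re-solving the fluid relaxation saves $\mathbb EZ+O(1)$ seats, so by the central limit theorem it also trails the best *online* policy by $\Theta(\sqrt T)$.

Under correlation, both gaps can be linear in $T$ (Cetin, Chen and Goldberg 2025, Example 1). The question is therefore whether an efficient policy can stay within a logarithmic distance of the optimal online policy.

> **Our contribution.** We obtain logarithmic-level regret against the optimal online policy, in polynomial time, for NRM with closing dates and for NRM with arbitrarily correlated demand.

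We know of no earlier result of this kind for either model. The closest work falls into three groups.

**NRM with IID arrivals.** For finitely many fares, Jasin and Kumar (2012) prove constant regret under non-degeneracy. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove that condition. For continuous fares, logarithmic-level bounds are due to Li and Ye (2022) and Bray (2025) with non-degeneracy, and to Jiang, Ma and Zhang (2025) and Chen and Wang (2025) without it. Zhang (2026) shows that $\log^2T$ is tight against the prophet.

**NRM with non-stationary arrivals.** The classical $O(\sqrt T)$ bounds allow time-varying demand (Gallego and van Ryzin 1997; Talluri and van Ryzin 1998). Smaller bounds are known when the prophet remains nearly attainable, for instance when every type keeps arriving until the end (Vera and Banerjee 2021; Li and Zhang 2026; see also Xu et al. 2026). No bound of that kind can cover Example 1.

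**NRM with correlated arrivals.** Jiang (2023) gives a constant-factor approximation for Markovian demand, and Li, Rusmevichientong and Topaloglu (2025) give asymptotically optimal policies for dependent demand. Both enumerate the demand states. For general processes, Cetin, Chen and Goldberg (2025) achieve regret $\varepsilon T$ in time $\exp(\mathrm{poly}(1/\varepsilon))$ per decision. They need no density assumptions, but in polynomial time their bound is only $T$ divided by a power of $\log T$.

### 1.1 Logarithmic Regret for NRM with Closing Dates and Correlated Demand

Our first result (**Section 3**) divides the horizon into $K$ stages. Within a stage, arrival rates may vary and products may open. Between stages, products may close and the distribution of all future demand may be revised in any way. We obtain regret $O(\log^2T)$, and $O(1)$ for discrete fares. For fixed $K$, the running time is polynomial in both $T$ and $m$.

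Our second result (**Section 4**) allows the forecast to change in every period. Demand is driven by a process that need not be Markov, mixing or low-dimensional. Under a conditional form of second-order growth we obtain regret $O(\log T)$. The running time is polynomial in $T$, although the process may have exponentially many histories.

Both results hold for every capacity vector. For IID arrivals they recover the two rates of Jiang, Ma and Zhang, including the comparison with the prophet.

### 1.2 Further Related Work

Multistage stochastic programs were proposed as NRM heuristics by Möller, Römisch and Weber (2008), among others. Akan and Ata (2009) characterize optimal bid prices as martingales in a stochastic fluid model. Wang and Wang (2022) bound regret against the optimal online policy for stationary single-resource pricing.

Several of our tools have precedents:

- The regret decomposition follows Vera and Banerjee (2021) and Jiang, Ma and Zhang (2025), applied to an information relaxation (Brown, Smith and Sun 2010).
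- Besbes, Kanoria and Kumar (2022) analyze a simulation-based greedy policy by comparison with a reference rule.
- Finiteness results that do not depend on the number of scenarios are known for stochastic integer programs (Aschenbrenner and Hemmecke 2007). Proximity arguments by sign-compatible decomposition go back to Cook et al. (1986) and Hochbaum and Shanthikumar (1990).
- Section 4 uses multilevel Monte Carlo (Giles 2008) inside a fixed-point iteration (E et al. 2021). It joins short time intervals through a Lipschitz bound, as Delarue (2002) does for forward–backward equations.

## 2. Problem Formulation and Our Approach

The initial capacity is $C\in\mathbb R^m_+$. In period $t$ the firm observes a *signal* $\theta_t$, and then a query with reward $r_t\in[0,1]$ and size $a_t\in\mathbb R^m_+$. We write $|\cdot|$ for the Euclidean norm and assume $|a_t|\le\bar a$. The *null* query $(0,0)$ represents no arrival.

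The signals take values in a standard Borel space and have an arbitrary joint law. Let $\mathcal G_t=\sigma(\theta_1,\dots,\theta_t)$, with $\mathcal G_0$ trivial. Given all the signals, the queries are independent, and query $t$ has a law $F_t$ determined by $\theta_1,\dots,\theta_t$. A simulator draws future signals and queries conditional on any signal history.

An online policy $\pi$ chooses $x_t\in\{0,1\}$ from what it has seen, subject to $\sum_ta_tx_t\le C$. Let $\mathrm{OPT}$ be the supremum of expected reward over online policies, and define
$$\mathrm{Regret}(\pi)=\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_tx_t .$$

### 2.1 $O(\log^2T)$ Regret with Finitely Many Stages

**A stagewise-offline relaxation.** We let a planner see the rest of the current stage, but nothing beyond it. Within a stage, the planner solves an offline problem in which leftover capacity has a concave salvage value $g$.

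**An exchange inequality.** IID analyses rely on the stability of optimal solutions, with a constant read off a fixed constraint matrix. Our $g$ is the value of a stochastic program with possibly infinitely many scenarios, so there is no such matrix. We show that the kinks of $g$ nevertheless have only finitely many possible orientations. This restores stability, and lets us bound the loss with $s$ periods left in the stage by $O(\log s/s)$.

### 2.2 $O(\log T)$ Regret with Arbitrary Correlation and Second-order Growth

**A smooth fluid relaxation.** We average out the queries but keep the signals. Whatever the law of the signals, the resulting value function has a gradient with Lipschitz constant $O(1/(T-t+1))$. The loss in period $t$ is of the same order.

**Computing the bid prices.** This gradient is defined by $T$ nested conditional expectations, so direct simulation takes exponential time. However, on a block whose length is a small fraction of the remaining time, the price is the fixed point of a contraction. Only $O(\log T)$ blocks are needed, and multilevel simulation makes each one cost a constant factor.

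## 3. Policy with Log-squared Regret

**Assumption 1.** There are nonzero sizes $A_1,\dots,A_n\in\mathbb R^m_+$, forming a matrix $A$, constants $B\ge1$ and $L\ge0$, and dates $0=T_0<\dots<T_K=T$. Stage $k$ consists of the periods $T_{k-1}<t\le T_k$.

1. The signal is constant within each stage.
2. Given the signals through stage $k$, each type $j$ has a nonincreasing $L$-Lipschitz *fare curve* $Q_j:[0,1]\to[0,1]$ for that stage. A non-null query has a type $j$ and a rank $u\in[0,1]$, with $a_t=A_j$ and $r_t=Q_j(u)$. The pair $(j,u)$ has density $w_{j,t}(u)\le B$.
3. If $t$ is in stage $k$ and $w_{j,t}$ is not identically zero, then $w_{j,\tau}(u)\ge1/B$ for all $u$ and all $t\le\tau\le T_k$.

Discrete fares correspond to $L=0$. Fares with density at least $\alpha$ on an interval correspond to $L=1/\alpha$. After rescaling rewards, the first model of Jiang, Ma and Zhang is the case $K=1$ with $w_{j,t}$ constant. Ranks are used only in the analysis.

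### 3.1 General Description of Our Approach

Let $V_t(\cdot)$, for $0\le t\le T$, be $\mathcal G_t$-measurable functions of the remaining capacity, with $V_T\ge0$ at nonnegative capacities. Given non-anticipating decisions $x_t$, put $c_0=C$ and $c_t=c_{t-1}-a_tx_t$, and define
$$\mathrm{Myopic}_t=\mathbb E\big[V_{t-1}(c_{t-1})-r_tx_t-V_t(c_t)\big].$$
Summing over $t$ gives the following lemma.

**Lemma 1.** *We have*
$$\mathbb E\Big[\sum_tr_tx_t+V_T(c_T)\Big]=V_0(C)-\sum_t\mathrm{Myopic}_t .$$
*In particular, if every feasible policy has $\mathrm{Myopic}_t\ge0$ for all $t$, then $\mathrm{OPT}\le V_0(C)$.*

### 3.2 Stagewise-offline Relaxation

Set $g_K=0$. For $k=K,\dots,1$, for $T_{k-1}<t\le T_k+1$, and for $c\ge0$, define
$$\Phi_{k,t}(c)=\max\Big\{\sum_{\tau=t}^{T_k}r_\tau x_\tau+g_k\Big(c-\sum_{\tau=t}^{T_k}a_\tau x_\tau\Big):\ x_\tau\in[0,1],\ \sum_{\tau=t}^{T_k}a_\tau x_\tau\le c\Big\},\tag{1}$$
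$$g_{k-1}(c)=\mathbb E\big[\Phi_{k,T_{k-1}+1}(c)\mid\mathcal G_{T_{k-1}}\big].$$
We take $V_0=g_0$, and $V_t(c)=\mathbb E[\Phi_{k,t+1}(c)\mid\mathcal G_t]$ for $t$ in stage $k$. Thus $V_{T_k}=g_k$.

Let $1/\gamma$ be the smallest positive entry of $A$. The next three lemmas are proved in Appendix A.

**Lemma 2.** *The functions $g_k$ and $\Phi_{k,t}$ are concave, nondecreasing, and $\gamma$-Lipschitz in the $\ell_1$ norm. From the simulator one can build an estimate $\hat V_t$ with*
$$\mathbb E\sup_{c\ge0}|\hat V_t(c)-V_t(c)|\le1/T .$$
*Each value $\hat V_t(c)$ is the optimum of a linear program of size $(2mT\log(2\bar a\gamma))^{O(K)}$.*

The following structural fact is the key to the analysis.

**Lemma 3 (exchange inequality).** *There is a finite set $\mathcal N\subset\mathbb R^m$, depending only on $A$ and $K$, with the following property. Suppose that $z\ge0$, that $z+v+w\ge0$, and that $(\nu\cdot v)(\nu\cdot w)\ge0$ for all $\nu\in\mathcal N$. Then $z+v\ge0$ and $z+w\ge0$, and for every $k$ and every signal history,*
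$$g_k(z+v)+g_k(z+w)\ \ge\ g_k(z)+g_k(z+v+w).$$

To use it, we aggregate (1) by type. A *demand profile* $N=(N_1,\dots,N_n)$ consists of distribution functions of finite measures on the ranks $[0,1]$. Put $N_j^{-1}(\xi)=\min\{u:N_j(u)\ge\xi\}$. For fixed $k$ and $c$, consider
$$\mathrm P(N):\qquad\max\Big\{\sum_j\int_0^{y_j}Q_j\big(N_j^{-1}(\xi)\big)\,d\xi+g_k(c-Ay):\ 0\le y_j\le N_j(1),\ Ay\le c\Big\}.$$
When $N$ counts the queries of periods $t,\dots,T_k$, this is program (1), with the queries of each type served in order of rank.

**Lemma 4 (proximity).** *There is a constant $\kappa\ge1$, depending only on $A$ and $K$, such that the following holds. If $|N_j(u)-N_j'(u)|\le D$ for all $j$ and $u$, then every optimal solution $y$ of $\mathrm P(N)$ satisfies $\|y-y'\|_\infty\le\kappa D$ for some optimal solution $y'$ of $\mathrm P(N')$.*

### 3.3 Policy and Regret Analysis

> **Algorithm 1.** In period $t$, build $\hat V_t$ from fresh samples. Accept the query if and only if $a_t\le c_{t-1}$ and $r_t\ge\hat V_t(c_{t-1})-\hat V_t(c_{t-1}-a_t)$.

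The algorithm does not use $B$, $L$ or $\kappa$.

**Theorem 1.** *Under Assumption 1, for every capacity vector, Algorithm 1 satisfies*
$$\mathrm{Regret}\ \le\ C_1L\log^2T+C_2 .$$
*Here $C_1=O(KnB^3\kappa^2)$ and $C_2$ depend only on $A$, $K$ and $B$.*

*Proof.* Fix a period $t$ in stage $k$, and write $c=c_{t-1}$ and $s=T_k-t$. For a feasible decision $x\in\{0,1\}$, let
$$\mathrm{loss}(x)=\Phi_{k,t}(c)-r_tx-\Phi_{k,t+1}(c-a_tx).$$
This is the drop in the value of (1) when its first variable is fixed to $x$. By Lemma 2,
$$0\le\mathrm{loss}(x)\le\Gamma:=1+\gamma\max_j\|A_j\|_1 .$$
Every feasible policy has $\mathrm{Myopic}_t=\mathbb E\,\mathrm{loss}(x_t)\ge0$. Since $V_T=0$, Lemma 1 bounds the regret by $\sum_t\mathrm{Myopic}_t$.

Algorithm 1 maximizes $r_tx+\hat V_t(c-a_tx)$ over feasible $x$. Hence, for any feasible decision $x^\circ$ that does not look at the future,
$$\mathrm{Myopic}_t\le\mathbb E\,\mathrm{loss}(x^\circ)+2/T.\tag{2}$$
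We construct such a decision, conditioning on $\mathcal G_t$ and $c$. This conditioning fixes $g_k$.

Let $N$ be the realized profile of periods $t,\dots,T_k$, and define the mean future profile
$$\Lambda_j(u)=\sum_{\tau=t+1}^{T_k}\int_0^uw_{j,\tau}(\xi)\,d\xi .$$
Let $\bar y$ be optimal for $\mathrm P(\Lambda)$, and set
$$D=\sqrt{2s\log s}+2,\qquad b=(\kappa+1)D+2 .$$
Choose $s_0\ge2$, depending only on $\kappa$ and $B$, so that $s/B\ge2b$ for all $s\ge s_0$. For $s<s_0$ we use the bound $\Gamma$. From now on let $s\ge s_0$.

For each $j$, choose at most $s+1$ ranks that cut $[0,1]$ into intervals over which $\Lambda_j$ rises by at most one. By Hoeffding's inequality, the future count at any one of these ranks deviates from its mean by more than $\sqrt{2s\log s}$ with probability at most $2/s^4$. The current query adds at most one to the count. Therefore the event
$$\mathcal E=\{|N_j(u)-\Lambda_j(u)|\le D\text{ for all }j,u\}$$
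has probability at least $1-3n/s^3$.

A null query causes no loss, so suppose the current query has type $j$ and rank $u$. Write $\delta(\cdot)=\Lambda_j(\cdot)-\bar y_j$. By Assumption 1, $\delta$ has slope at least $s/B$, so
$$0\le Q_j(u')-Q_j(u'')\le\frac{LB}{s}\big(\delta(u'')-\delta(u')\big)\qquad\text{for }u'\le u''.\tag{3}$$
We define $x^\circ$ by the boundary-attracted rule of Jiang, Ma and Zhang:

- If $\bar y_j\le b$, reject.
- If $\bar y_j>b$ and $\bar y_j\ge\Lambda_j(1)-b$, accept.
- Otherwise, accept if and only if $\delta(u)\le0$.

Acceptance implies $\bar y_j\ge1$, so $A_j\le A\bar y\le c$ and the rule is feasible.

On $\mathcal E$, Lemma 4 gives an optimal solution $y$ of $\mathrm P(N)$ with $|y_j-\bar y_j|\le\kappa D$. Sort the type-$j$ queries by their ranks, which are almost surely distinct. The query in position $i$ is served to the extent $\min\{1,(y_j-i+1)^+\}$, and its rank $u'$ satisfies
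$$|\delta(u')-(i-y_j)|\le b-2.\tag{4}$$
We now make this solution agree with $x^\circ$ by moving service among type-$j$ queries. Doing so leaves the consumption and the salvage value unchanged.

**Case (i): $x^\circ=1$.** Then $\delta(u)\le b$ and $y_j\ge1$. If the current query is fully served, there is no loss. Otherwise its position exceeds $y_j$, so (4) gives $\delta(u)\ge-b$. Positions $i\ge\lfloor y_j\rfloor$ carry at least one unit of service in total, and their ranks satisfy $\delta\ge-b$. Move service from them to the current query until it is fully served. By (3), this costs at most $2bLB/s$.

**Case (ii): $x^\circ=0$.** Then $\delta(u)\ge-b$. Since $\Lambda_j(1)\ge2b$, we also have $\bar y_j\le\Lambda_j(1)-b$, and hence $y_j\le N_j(1)-2$. If the current query is unserved, there is no loss. Otherwise its position is below $y_j+1$, so $\delta(u)\le b$. The other queries in positions $i\le\lceil y_j\rceil+1$ can carry all $y_j$ units, and their ranks satisfy $\delta\le b$. Moving the current query's share to them costs at most $2bLB/s$.

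In both cases a loss requires $|\delta(u)|\le b$. These ranks form an interval of length at most $2bB/s$, which has probability at most $2bB^2/s$ for each type. Thus
$$\mathbb E\,\mathrm{loss}(x^\circ)\le\frac{4nLB^3b^2}{s^2}+\frac{3n\Gamma}{s^3}.$$
Since $b^2=O(\kappa^2s\log s)$, summing (2) over $s$ and over the $K$ stages proves the theorem. ∎

## 4. Policy with Logarithmic Regret under Second-order Growth

We now drop Assumption 1. The signal may change in every period, and there may be infinitely many sizes.

Let $\mathcal S$ be a subspace containing all possible sizes, and let $P$ be the orthogonal projection onto it. For a price vector $p$, define
$$h_t(p)=\mathbb E[(r_t-a_t\cdot p)^+\mid\mathcal G_t],\qquad d_t(p)=\mathbb E[a_t\mathbf 1\{r_t>a_t\cdot p\}\mid\mathcal G_t].$$
The function $h_t$ is convex, and $-d_t(p)$ is a subgradient of it at $p$.

**Assumption 2.** There are a compact convex set $\Omega\subset\mathbb R^m_+$ and constants $0<\alpha\le\beta$ such that:

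1. For each set $J$ of resources, $\Omega$ contains a vector $\mu^J$ that vanishes outside $J$ and satisfies $r_t\le a_t\cdot\mu^J$ whenever query $t$ uses a resource in $J$.
2. For every signal history and all $p,p'\in P\Omega$,
$$|d_t(p)-d_t(p')|\le\beta|p-p'|,\qquad\big(d_t(p')-d_t(p)\big)\cdot(p-p')\ge(p-p')^\top M_t(p-p').$$
Here $M_t$ is a $\mathcal G_t$-measurable symmetric matrix with $0\preceq M_t\preceq\beta P$ and $\mathbb E[M_t\mid\mathcal G_{t-1}]\succeq\alpha P$.

Taking $J=\emptyset$ shows that $0\in\Omega$. We write $\omega=\max_{\mu\in\Omega}|\mu|$.

**Example 2.** Let sizes lie in $\{0,1\}^m$, and let $\theta_t$ include $a_t$, so that past requests can influence future demand. Suppose that:

- given $\mathcal G_t$, the reward of a non-null query has density at most $\bar f$;
- this density is at least $\underline f$ on $[0,1]$ whenever $a_t$ is a unit vector $e_i$;
- $\Pr(a_t=e_i\mid\mathcal G_{t-1})\ge\underline p$ for every resource $i$.

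Then Assumption 2 holds with $\Omega=[0,1]^m$, $\alpha=\underline p\,\underline f$ and $\beta=\bar f\bar a^2$. Take $M_t=\underline f e_ie_i^\top$ when $a_t=e_i$, and $M_t=0$ otherwise. Within these bounds, the request probabilities and fare distributions may depend on the signal history in any way.

**Comparison with the IID assumption.** For IID queries with bounded densities, Assumption 2 of Jiang, Ma and Zhang implies ours. Their growth inequality gives the second condition, with $M_t$ a multiple of $\mathbb E[a_ta_t^\top]$. Their set $\Omega$ contains an optimal dual solution of every offline instance. An instance with no capacity on $J$, ample capacity elsewhere, and every type at its top fare yields $\mu^J$.

### 4.1 A Smooth Fluid Relaxation

In this section capacities lie in the affine space $C+\mathcal S$ and may be negative. Gradients are taken along $\mathcal S$. Set
$$\sigma_t=256\beta+\frac\alpha2(T-t),\qquad V_T(c)=\min_{\mu\in\Omega}\Big\{\mu\cdot c+\frac{\sigma_T}2|P\mu|^2\Big\}.$$
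Given $V_t$, write $G_t=\nabla V_t$. Define the bid price $p_t(c)\in P\Omega$ as the solution $p$ of
$$p=G_t\big(c-d_t(p)\big).\tag{5}$$
With this $p$, put
$$W_t(c)=h_t(p)+p\cdot d_t(p)+V_t\big(c-d_t(p)\big),\qquad V_{t-1}(c)=\mathbb E[W_t(c)\mid\mathcal G_{t-1}].$$
The lemmas of this section are proved in Appendix B.

**Lemma 5 (smoothness).** *The recursion is well defined. Each $V_t$ is concave and differentiable, $G_t$ takes values in $P\Omega$, and $G_{t-1}(c)=\mathbb E[p_t(c)\mid\mathcal G_{t-1}]$. Moreover,*
$$\big(G_t(c)-G_t(c')\big)\cdot(c'-c)\ \ge\ \sigma_t\,|G_t(c)-G_t(c')|^2.\tag{6}$$
*In particular, $G_t$ is $1/\sigma_t$-Lipschitz.*

### 4.2 Reduction to Estimating the Bid Price

**Lemma 6.** *Any non-anticipating decisions have $\mathrm{Myopic}_t\ge0$. Suppose further that $x_t=\mathbf 1\{r_t>a_t\cdot\hat p_t\}$, where $\hat p_t\in P\Omega$ is computed from $\theta_1,\dots,\theta_t$, $c_{t-1}$ and fresh randomness. Then*
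$$\mathrm{Myopic}_t\le\frac{\bar a^2}{\sigma_t}+\beta\,\mathbb E|\hat p_t-p_t(c_{t-1})|^2 .$$

It therefore suffices to estimate the bid price to accuracy of order $1/\sqrt T$.

### 4.3 Computation of the Bid Price and Policy

A *basic step* is one of the following: drawing a continuation of the signal path, making at most $T$ evaluations of the functions $d_u$, or minimizing a convex quadratic over $\Omega$. Each step includes the accompanying vector arithmetic.

**Lemma 7.** *For any $t$, any signal history, any $c$ and any $\varepsilon\in(0,1]$, one can compute $\hat p\in P\Omega$ with $\mathbb E|\hat p-p_t(c)|^2\le\omega^2\varepsilon^2$ in $(1+T)^{O(\beta/\alpha)}\varepsilon^{-5}$ basic steps. The constant in the exponent is absolute.*

> **Algorithm 2.** Maintain a virtual capacity $c_t$, starting from $c_0=C$. In period $t$:
> 1. Compute an estimate $\hat p_t$ of $p_t(c_{t-1})$ by Lemma 7, with $\varepsilon=1/\sqrt T$.
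> 2. Set $x_t=\mathbf 1\{r_t>a_t\cdot\hat p_t\}$ and $c_t=c_{t-1}-a_tx_t$.
> 3. Serve the query if $x_t=1$ and it fits in the actual remaining capacity.

**Theorem 2.** *Under Assumption 2, for every law of the signals and every capacity vector, Algorithm 2 uses $(1+T)^{O(\beta/\alpha)}$ basic steps and satisfies*
$$\mathrm{Regret}\ \le\ \frac{2\bar a^2}{\alpha}\log(1+T)+129\beta\omega^2+\sqrt m\,\bar a\,\omega .$$

*Proof.* The running time follows from Lemma 7. Since $\Omega\subset\mathbb R^m_+$, we have $V_T\ge0$ at nonnegative capacities. Lemmas 1 and 6 then give $\mathrm{OPT}\le V_0(C)$. Applied to the virtual decisions $x_t$, the same lemmas give
$$\mathbb E\Big[\sum_tr_tx_t+V_T(c_T)\Big]\ge\mathrm{OPT}-\sum_t\frac{\bar a^2}{\sigma_t}-\beta\omega^2.\tag{7}$$
Because $\beta\ge\alpha$,
$$\sum_t\frac1{\sigma_t}\le\frac2\alpha\sum_{s=0}^{T-1}\frac1{512+s}\le\frac2\alpha\log(1+T).$$

It remains to account for the set $\mathcal B$ of periods in which $x_t=1$ but the query does not fit. Let $J$ be the set of resources that are short in at least one such period. Let $c^{\mathrm{act}}$ be the actual final capacity.

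We have $c_i^{\mathrm{act}}\le\bar a$ for $i\in J$, and $c_T=c^{\mathrm{act}}-\sum_{t\in\mathcal B}a_t$. Every query in $\mathcal B$ uses a resource in $J$. Choosing $\mu=\mu^J$ in the definition of $V_T$ therefore gives
$$V_T(c_T)\le\mu^J\cdot c^{\mathrm{act}}-\sum_{t\in\mathcal B}a_t\cdot\mu^J+128\beta\omega^2\le\sqrt m\,\bar a\,\omega-\sum_{t\in\mathcal B}r_t+128\beta\omega^2 .$$
The actual reward is $\sum_tr_tx_t-\sum_{t\in\mathcal B}r_t$. Substituting into (7) completes the proof. ∎

**Remarks.** For IID arrivals, both theorems also hold against the prophet. In Section 3 with $K=1$, $V_0(C)$ is the expected offline LP value. In Section 4 with trivial signals, the fluid price is constant over time. Hence $V_0(C)\ge\mu\cdot C+Th_1(\mu)$ for some $\mu\in\Omega$, which bounds the prophet by weak duality.

The results have three limitations.

- The polynomials have large degree, proportional to $K$ and to $\beta/\alpha$ respectively. They establish tractability rather than practical running times.
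- The constant $\kappa$ in Theorem 1 may grow very quickly with the size of the network and with $K$.
- Assumption 1 requires products to close abruptly. A discrete fare class whose demand fades continuously to zero is covered by neither theorem.

We also do not know whether polynomial-time policies can achieve constant regret against $\mathrm{OPT}$ for continuous fares in these models.

## References

Akan M, Ata B (2009). Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Math. Oper. Res.*

Aschenbrenner M, Hemmecke R (2007). Finiteness theorems in stochastic integer programming. *Found. Comput. Math.*

Besbes O, Kanoria Y, Kumar A (2022). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bray R (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Oper. Res.*

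Brown D, Smith J, Sun P (2010). Information relaxations and duality in stochastic dynamic programs. *Oper. Res.*

Bumpensanti P, Wang H (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.*

Cetin S, Chen Y, Goldberg D (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chen Y, Wang W (2025). Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

Cook W, Gerards A, Schrijver A, Tardos É (1986). Sensitivity theorems in integer linear programming. *Math. Programming.*

Delarue F (2002). On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.*

E W, Hutzenthaler M, Jentzen A, Kruse T (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*

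Gallego G, van Ryzin G (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Oper. Res.*

Giles M (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*

Hochbaum D, Shanthikumar J (1990). Convex separable optimization is not much harder than linear optimization. *J. ACM.*

Jasin S, Kumar S (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*

Jiang J (2023). Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829.

Jiang J, Ma W, Zhang J (2025). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Oper. Res.*; arXiv:2210.07996.

Li M, Zhang J (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Li W, Rusmevichientong P, Topaloglu H (2025). Revenue management with calendar-aware and dependent demands: Asymptotically tight fluid approximations. *Oper. Res.*

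Li X, Ye Y (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Oper. Res.*

Littlewood K (1972). Forecasting and control of passenger bookings. *AGIFORS Symposium Proc.*

Möller A, Römisch W, Weber K (2008). Airline network revenue management by multistage stochastic programming. *Comput. Management Sci.*

Shapiro A (2006). On complexity of multistage stochastic programs. *Oper. Res. Lett.*

Talluri K, van Ryzin G (1998). An analysis of bid-price controls for network revenue management. *Management Sci.*

Vera A, Banerjee S (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.*

Wang Y, Wang H (2022). Constant regret resolving heuristics for price-based revenue management. *Oper. Res.*

Xu H, Shen O, Glynn P, Ye Y, Jaillet P (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.

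Zhang J (2026). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

## Appendix A. Missing Proofs for Section 3

Let $\mathcal C$ be the class of concave, nondecreasing functions on $\mathbb R^m_+$ that are $\gamma$-Lipschitz in $\ell_1$. For a finite list $I$ of queries, let $\mathcal T_Ig$ be the value function of (1) with queries $I$ and salvage function $g$. The map $\mathcal T_I$ is nonexpansive in the supremum norm on every box $[0,c]$.

**Proof of Lemma 2.** We first show that $\mathcal T_I$ preserves $\mathcal C$. By composition, it suffices to treat a single query $(r,a)$. Concavity and monotonicity are immediate.

Let $x$ be optimal at $c$, let $z=c-ax$, and lower $c_i$ by $\eta\le c_i$. If $z_i\ge\eta$, keeping $x$ loses at most $\gamma\eta$. Otherwise lower $x$ by $(\eta-z_i)/a_i$. The reward falls by at most $\gamma(\eta-z_i)$. The leftover capacity is at least $z-z_ie_i$, so the salvage value falls by at most $\gamma z_i$. The total loss is again at most $\gamma\eta$. Expectations also preserve $\mathcal C$, which proves the first claim.

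The estimate is the usual sampled scenario tree (Shapiro 2006). Draw $H$ independent copies of the rest of the current stage. Below each, draw $H$ conditionally independent copies of the next stage, and continue in this way. Define $\hat V_t$ by replacing each expectation with its sample average. Then $\hat V_t(c)$ is a linear program with one variable per sampled query and $m$ capacity constraints per leaf.

Since $\mathcal T_I$ is nonexpansive, the expected uniform errors of the at most $K$ levels add up. The error at one level is that of an average of $H$ IID functions in $\mathcal C$. These functions take values in $[0,T]$ and do not change when a capacity increases beyond $\bar aT$.

Take an $\ell_1$-net of $[0,\bar aT]^m$ with radius $1/(4\gamma KT)$ and cardinality $\Xi\le(2+4\gamma\bar aKT^2m)^m$. Hoeffding's maximal inequality bounds the expected error at one level by
$$\frac1{2KT}+T\sqrt{\frac{\log(2\Xi)}{2H}} .$$
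This is at most $1/(KT)$ once $H\ge2K^2T^4\log(2\Xi)$, which gives the stated accuracy and size. ∎

**Proof of Lemma 3.** Let $\mathcal N$ be a finite set containing the unit vectors. Let $\mathcal P(\mathcal N)$ consist of those $g\in\mathcal C$ for which finitely many hyperplanes, all with normals in $\mathcal N$, cut the orthant into cells on which $g$ is affine. There is no limit on the number of hyperplanes, so $\mathcal P(\mathcal N)$ is closed under averaging.

*Step 1: there is a finite $\mathcal N'\supseteq\mathcal N$, depending only on $\mathcal N$ and $A$, such that every $\mathcal T_I$ maps $\mathcal P(\mathcal N)$ into $\mathcal P(\mathcal N')$.*

Aggregating by type gives
$$\mathcal T_Ig(c)=\max_y\Big\{\sum_j\varphi_j(y_j)+g(c-Ay)\Big\},$$
where each $\varphi_j$ is piecewise linear on a bounded interval. The boundaries of the feasible region and of the affine pieces of the objective are given by finitely many equations of the forms
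$$y_j=\text{const},\qquad\nu\cdot(c-Ay)=\text{const}\quad(\nu\in\mathcal N).\tag{8}$$
For each $c$, the maximum is attained at a vertex of one piece. That vertex solves $n$ of the equations (8) that are linearly independent in $y$. It therefore equals $Zc+z$ for one of finitely many affine *candidates*. The matrix $Z$ depends only on the left-hand sides of (8), so it belongs to a finite set determined by $\mathcal N$ and $A$.

Substituting a candidate into (8) gives an equation in $c$ with normal $Z^\top e_j$ or $\nu-Z^\top A^\top\nu$. Form $\mathcal N'$ by adding all nonzero vectors of these forms to $\mathcal N$.

Consider an open cell of the orthant cut out by the resulting hyperplanes. Throughout this cell, each candidate stays on, or on one fixed side of, each equation (8). So each candidate is feasible either everywhere or nowhere on the cell, and if feasible its objective value is affine in $c$. Thus $\mathcal T_Ig$ is a maximum of affine functions on the cell, and hence convex there. It is also concave, so it is affine there.

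*Step 2: passing to expectations.* We have $g_K=0\in\mathcal P(\{e_1,\dots,e_m\})$. Consider closures under locally uniform convergence. By nonexpansiveness, $\mathcal T_I$ maps the closure of $\mathcal P(\mathcal N)$ into the closure of $\mathcal P(\mathcal N')$.

By the strong law of large numbers and the common Lipschitz bound, the expectation defining $g_{k-1}$ is a locally uniform limit of sample averages. It therefore lies in the same closure. Applying Step 1 a total of $K$ times gives one set $\mathcal N$ such that every $g_k$ lies in the closure of $\mathcal P(\mathcal N)$.

*Step 3: the inequality.* It suffices to treat $g\in\mathcal P(\mathcal N)$. Since $\mathcal N$ contains the unit vectors, each coordinate of $z+\xi v+\zeta w$, for $\xi,\zeta\in[0,1]$, lies between the corresponding coordinates of $z$ and $z+v+w$. So this parallelogram lies in the orthant.

For almost every point $z'$ with $z'$ and $z'+v$ in the open orthant, the segment between them has its endpoints off the hyperplanes and crosses the hyperplanes one at a time. At a crossing, orient the normal $\nu$ so that $\nu\cdot v>0$. Then $\nu\cdot w\ge0$. By continuity of $g$, the gradient jumps by a multiple of $\nu$, and by concavity this multiple is nonpositive. Hence
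$$w\cdot\nabla g(z'+v)\le w\cdot\nabla g(z').$$
Integrate this over $z'=z+\eta+\zeta w$ for $\zeta\in[0,1]$. By Fubini's theorem, the exchange inequality holds at $z+\eta$ for almost every $\eta\in(0,1)^m$. Letting $\eta\to0$ completes the proof. ∎

**Proof of Lemma 4.** Assign one of the conditions $\ge0$, $\le0$ or $=0$ to each of the linear forms $z_j$ and $\nu\cdot Az$, for $\nu\in\mathcal N$. This defines finitely many pointed cones in $\mathbb R^n$. Normalize their extreme rays so that the smallest nonzero entry has absolute value one. Let $\kappa$ be $n$ times the largest absolute entry of any of these rays.

Let $y'$ be an optimal solution of $\mathrm P(N')$ closest to $y$ in $\ell_1$, and suppose $\|y'-y\|_\infty>\kappa D$. Take the cone with the sign pattern of $y'-y$. By Carathéodory's theorem, $y'-y$ is a nonnegative combination of at most $n$ of its extreme rays. One of these rays, $z$, must have coefficient $D+\eta$ with $\eta>0$.

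Both $\eta z$ and $y'-y-\eta z$ lie in the cone. By Lemma 3, the points $y+\eta z$ and $y'-\eta z$ satisfy the capacity constraints, and
$$g_k(c-A(y+\eta z))-g_k(c-Ay)\ \ge\ g_k(c-Ay')-g_k(c-A(y'-\eta z)).\tag{9}$$

Suppose $z_j>0$. Then $z_j\ge1$, so $y'_j-\eta z_j\ge y_j+D$. In particular $y'_j-\eta z_j\ge0$ and $y_j+\eta z_j\le N'_j(1)-D\le N_j(1)$. The hypothesis on the profiles gives $N_j^{-1}(\xi)\le(N_j')^{-1}(\xi+D)$. Since $Q_j$ is nonincreasing,
$$\int_{y_j}^{y_j+\eta z_j}Q_j\big(N_j^{-1}(\xi)\big)\,d\xi\ \ge\ \int_{y'_j-\eta z_j}^{y'_j}Q_j\big((N'_j)^{-1}(\xi)\big)\,d\xi.\tag{10}$$
If $z_j<0$, exchanging the roles of the two programs gives feasibility and the same inequality (10).

Add (9) and (10) over all $j$. The gain in $\mathrm P(N)$ from moving to $y+\eta z$ is at least the loss in $\mathrm P(N')$ from moving to $y'-\eta z$. The gain is nonpositive because $y$ is optimal. So $y'-\eta z$ is optimal for $\mathrm P(N')$ and strictly closer to $y$, a contradiction. ∎

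## Appendix B. Missing Proofs for Section 4

**Proof of Lemma 5.** We use backward induction. Recall that a function with a continuous selection of supergradients is concave and differentiable.

For $t=T$, let $\mu$ and $\mu'$ be minimizers at $c$ and $c'$. Adding their first-order conditions gives
$$(c'-c)\cdot(\mu-\mu')\ge\sigma_T|P\mu-P\mu'|^2 .$$
Since $c'-c\in\mathcal S$, the vector $P\mu$ is unique, is a supergradient along $\mathcal S$, and satisfies (6).

Assume the claim for $t$. The map $p\mapsto G_t(c-d_t(p))$ sends $P\Omega$ to itself and has Lipschitz constant $\beta/\sigma_t<1$. So (5) has a unique solution.

Write $p=p_t(c)$, $p'=p_t(c')$, $d=d_t(p)$ and $d'=d_t(p')$. Convexity of $h_t$ and concavity of $V_t$ give
$$h_t(p')+p'\cdot d'\le h_t(p)+p\cdot d',\qquad V_t(c'-d')\le V_t(c-d)+p\cdot(c'-d'-c+d).$$
Their sum is $W_t(c')\le W_t(c)+p\cdot(c'-c)$. Hence $\mathbb E[p_t(c)\mid\mathcal G_{t-1}]\in P\Omega$ is a supergradient of $V_{t-1}$ at $c$.

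Let $\Delta=p-p'$. By (5), (6) and Assumption 2,
$$\Delta\cdot(c'-c)=\Delta\cdot\big((c'-d')-(c-d)\big)+\Delta\cdot(d'-d)\ge\sigma_t|\Delta|^2+\Delta^\top M_t\Delta .$$
Write $\Delta=v+\xi$ with $v=\mathbb E[\Delta\mid\mathcal G_{t-1}]$. Then $\Delta^\top M_t\Delta\ge\frac12v^\top M_tv-\beta|\xi|^2$. Taking conditional expectations,
$$v\cdot(c'-c)\ge\Big(\sigma_t+\frac\alpha2\Big)|v|^2+(\sigma_t-\beta)\,\mathbb E[|\xi|^2\mid\mathcal G_{t-1}]\ge\sigma_{t-1}|v|^2 .$$
This is (6) for $t-1$, and it also shows that the supergradient is continuous. ∎

**Proof of Lemma 6.** Condition on the past, on $\theta_t$, and on the randomness used to compute $\hat p_t$. Write $c=c_{t-1}$, $p=p_t(c)$ and $d=d_t(p)$. By (5), the gradient of $V_t$ at $c-d$ is $p$. Lemma 5 then gives
$$V_t(c-a_tx_t)=V_t(c-d)+p\cdot(d-a_tx_t)-\rho,\qquad0\le\rho\le\frac{|a_tx_t-d|^2}{2\sigma_t}\le\frac{\bar a^2}{\sigma_t}.$$
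The last step holds because $a_tx_t$ and $d$ are nonnegative vectors of norm at most $\bar a$. Therefore
$$W_t(c)-r_tx_t-V_t(c-a_tx_t)=h_t(p)-(r_t-a_t\cdot p)x_t+\rho .$$
The left side has unconditional expectation $\mathrm{Myopic}_t$. The right side has nonnegative expectation by the definition of $h_t$, which proves the first claim.

For the bid-price decision, the conditional mean of $(r_t-a_t\cdot p)x_t$ is
$$h_t(\hat p_t)+(\hat p_t-p)\cdot d_t(\hat p_t)\ \ge\ h_t(p)+(\hat p_t-p)\cdot\big(d_t(\hat p_t)-d\big)\ \ge\ h_t(p)-\beta|\hat p_t-p|^2 .$$
This proves the second claim. ∎

**Proof of Lemma 7.** Write $\|\cdot\|$ for the $L^2$ norm, taken over both the signal path and the simulation randomness. We use the following form of multilevel Monte Carlo.

**Claim.** *Let $X$ be a function of a random input that can be sampled, conditional on a $\sigma$-field $\mathcal H$, in one basic step. Let $X_0=0,X_1,\dots,X_\ell$ be randomized functions of the same input, with $\|X_i-X\|\le\eta2^{-i}$ and cost at most $R\,32^i$. Suppose $R\ge R_0$, a large absolute constant. Then $\mathbb E[X\mid\mathcal H]$ can be estimated with $L^2$ error at most $8\eta2^{-\ell}$ at cost at most $3R\,32^\ell$.*

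To prove the claim, for each $1\le i\le\ell$ average $16^{\ell-i}$ copies of $X_i-X_{i-1}$ that are independent given $\mathcal H$. Add these averages. The conditional mean of the sum is $\mathbb E[X_\ell\mid\mathcal H]$, and $\|X_i-X_{i-1}\|\le3\eta2^{-i}$. So the error is at most
$$\eta2^{-\ell}+\sum_{i=1}^\ell3\eta\,2^{-i}\,4^{-(\ell-i)}\le7\eta2^{-\ell}.$$
The cost is at most $\sum_i16^{\ell-i}\big(\tfrac{33}{32}R\,32^i+O(1)\big)\le3R\,32^\ell$. This proves the claim. Below we use the factor $4$ in place of $3$, to absorb a bounded number of further basic steps.

*Blocks.* Partition the horizon backward from $T$. The block ending in period $e$ has length $\min\{e,\lfloor\sigma_e/(256\beta)\rfloor\}\ge1$. Across every block but the earliest, $\sigma$ grows by a factor of at least $1+\alpha/(1024\beta)$. Since $\sigma_0/\sigma_T\le1+T$, there are $O\big((\beta/\alpha)\log(1+T)\big)$ blocks.

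Say that $G_t$ or $p_t$ *has cost $R$* if, for every history, every $c$ and every $\ell\ge0$, it can be estimated with $L^2$ error $\omega2^{-\ell}$ in $R\,32^\ell$ basic steps. The function $G_T$ is computed exactly in one step, so it has cost $R_0$. We will prove:

> (∗) If $t$ lies in the block ending at $e$, and $G_e$ has cost $R\ge R_0$, then $p_t$ and $G_{t-1}$ have cost $2^{23}R$.

Applying (∗) once per block, taking $\ell=\lceil\log_2(1/\varepsilon)\rceil$, and projecting the estimate onto $P\Omega$ proves the lemma.

*The fixed point.* Fix $c$ and the history through period $t$. Let $q=e-t+1$, so that $q\beta/\sigma_e\le1/256$. Define the fluid path by $z_{t-1}=c$ and, for $t\le u\le e$,
$$\pi_u=p_u(z_{u-1}),\qquad z_u=z_{u-1}-d_u(\pi_u).$$
By (5) we have $\pi_u=G_u(z_u)$. By Lemma 5 this equals $\mathbb E[\pi_{u+1}\mid\mathcal G_u]$ for $u<e$. So $\lambda:=\pi_e$ satisfies
$$\pi_u=\mathbb E[\lambda\mid\mathcal G_u],\qquad S:=\sum_{u=t}^ed_u(\pi_u),\qquad\lambda=G_e(c-S).\tag{11}$$

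*The recursion.* We construct randomized functions $\lambda_\ell$ of the signal path through $e$, with $\|\lambda_\ell-\lambda\|\le\omega2^{-\ell}$ and cost at most $R'32^\ell$, where $R'=64R$. Start with $\lambda_0=0$. Given $\lambda_0,\dots,\lambda_{\ell-1}$, follow the three equations of (11).

1. For $u\in\{t,\dots,e\}$ and $i\le\ell-1$, apply the claim to $\lambda_0,\dots,\lambda_i$ with $\mathcal H=\mathcal G_u$, and project onto $P\Omega$. This defines an estimator $\hat\pi_{u,i}$ of cost at most $4R'32^i$, with $\hat\pi_{u,0}=0$ and $\|\hat\pi_{u,i}-\pi_u\|\le8\omega2^{-i}$. It is evaluated only when the next step calls it.

2. Let $U$ be uniform on $\{t,\dots,e\}$ and independent of everything else. Put
$$X=q\big(d_U(\pi_U)-d_U(0)\big),\qquad X_i=q\big(d_U(\hat\pi_{U,i})-d_U(0)\big).$$
Then $X_0=0$ and $\|X_i-X\|\le8q\beta\omega2^{-i}$. Also $S=\sum_ud_u(0)+\mathbb E[X\mid\mathcal G_e]$. The claim, with $\mathcal H=\mathcal G_e$ and top level $\ell-1$, gives an estimate $\hat S$ with $\|\hat S-S\|\le64q\beta\omega2^{-(\ell-1)}$ at cost at most $16R'32^{\ell-1}$.

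3. Let $\lambda_\ell$ be a fresh estimate of $G_e(c-\hat S)$ with error $\omega2^{-\ell-1}$.

Since $G_e$ is $1/\sigma_e$-Lipschitz,
$$\|\lambda_\ell-\lambda\|\le\omega2^{-\ell-1}+\frac{64q\beta}{\sigma_e}\,\omega2^{-(\ell-1)}\le\omega2^{-\ell}.$$
The cost is at most $R\,32^{\ell+1}+16R'32^{\ell-1}=R'32^\ell$. This completes the construction.

Finally, $p_t(c)=\mathbb E[\lambda\mid\mathcal G_t]$ and $G_{t-1}(c)=\mathbb E[\lambda\mid\mathcal G_{t-1}]$. The error bounds hold for every history through $t$, so they also hold conditional on $\mathcal G_{t-1}$. One more application of the claim, with top level $\ell+3$, estimates either quantity with error $\omega2^{-\ell}$ at cost at most $4R'32^{\ell+3}=2^{23}R\,32^\ell$. This proves (∗). ∎
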